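# Nash equilibria of the two-player knapsack game with few distinct weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Lodi and Pedroso showed that the knapsack game, their basic example of an integer programming game, always has a Nash equilibrium of small support. We ask whether one can be found efficiently when there are two players and each has at most $d$ distinct item weights. For fixed $d$, best responses are easy to compute. Nevertheless, with profits written in binary, computing an exact equilibrium is PPAD-complete already for $d=10$. In contrast, for every fixed $d$ an additive $\varepsilon$-equilibrium can be found in time polynomial in the input size, the largest payoff coefficient and $1/\varepsilon$. The degree of this polynomial is $2^{O(d)}$, and it cannot be lowered to $2^{o(d)}$ unless PPAD has subexponential algorithms.

**Keywords:** Integer programming games; Knapsack game; Nash equilibria; PPAD.

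## 1 Introduction

In an integer programming game (IPG), each player solves an integer program whose objective depends on the choices of the others. Carvalho, Lodi and Pedroso [2] proved that IPGs with nonempty bounded strategy sets have a Nash equilibrium (NE). For the knapsack game with $n$ items, they bounded the required support by $n+1$. They also named two obstacles to computing a NE: IPGs contain all finite games, and best responses can be NP-hard.

Our aim is to see how far their existence result can be made algorithmic. We study the two-player knapsack game with at most $d$ distinct weights per player. Each player has a single constraint, the players interact only item by item, and for fixed $d$ best responses take polynomial time. We obtain three results.

- Computing an exact NE is PPAD-complete for $d=10$, with profits in binary (Theorem 1).
- An $\varepsilon$-NE can be computed in time $(2nU/\varepsilon)^{2^{O(d)}}$, up to a polynomial factor, where $U$ bounds the payoff coefficients (Theorem 2).
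- This exponent cannot be replaced by $2^{o(d)}$ unless PPAD has subexponential algorithms. For unrestricted $d$, computing a NE is PPAD-complete even with all numbers in unary (Theorem 3).

Section 1.1 sets up the model and Section 1.2 gives two examples used later. Section 2 discusses earlier work. Section 3 contains the proofs, and Section 4 lists the cases that remain open.

### 1.1 Definitions and notation

In the *two-player knapsack game*, player 1 solves

$$\max_{x\in\{0,1\}^n}\ \sum_{i=1}^n (v_i^1+c_i^1y_i)\,x_i\qquad\text{s.t.}\quad \sum_{i=1}^n w_i^1x_i\le W^1. \tag{1}$$

Player 2 chooses $y$ in the same way, with data $v^2,c^2,w^2,W^2$. Weights and capacities are positive integers. The $v_i^p$ and $c_i^p$ are integers of either sign; rational values are handled by scaling. Let $U\ge1$ bound all $|v_i^p|+|c_i^p|$.

Items of equal weight for a player form one of her *classes*, and each player has at most $d$ classes. The *count vector* of a pure strategy lists how many items it takes from each class.

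Expected payoffs depend only on the probabilities with which the items are taken. We denote these *marginals* by $x$ and $y$ as well. The *profit* of item $i$ is $v_i^1+c_i^1y_i$ for player 1 and $v_i^2+c_i^2x_i$ for player 2. A pair of mixed strategies is an *$\varepsilon$-NE* if neither player can gain more than $\varepsilon$ by deviating, and a NE if $\varepsilon=0$. Mixed strategies are output as lists of pure strategies with rational probabilities.

We write $a^+=\max(a,0)$, and $[a]_b^c$ for the point of $[b,c]$ nearest to $a$. The following lemma lets us restrict the players to chosen strategies.

**Lemma 1** *Consider payoffs as in (1) over any nonempty sets $X^1,X^2\subseteq\{0,1\}^n$. Let the integer $C\ge1$ bound $\sum_i(|v_i^p|+|c_i^p|)$ for both players. Let the* bonus *$B^p$ be a linear function with integer coefficients, and add $4CB^p$ to the payoff of player $p$. Every $\varepsilon$-NE of the new game yields a $2\varepsilon$-NE of the original game restricted to the maximizers of the bonuses. An exact NE uses only maximizers.*

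*Proof.* Every maximizer beats every non-maximizer by at least $2C$. Hence non-maximizers have total probability at most $\varepsilon/(2C)$. Move this probability to a fixed maximizer. This does not lower the player's own payoff, and it changes the payoff of each strategy of her opponent by at most $\varepsilon/2$. □

### 1.2 Examples

**An item with memory.** Take one item that fits in both knapsacks, and numbers $\pi^{\rm lo}<\pi^{\rm hi}$ and $\lambda$. Put $\pi=\pi^{\rm lo}+(\pi^{\rm hi}-\pi^{\rm lo})y$. Let the profits be $\pi-\lambda$ for player 1 and $x-\frac12$ for player 2. Every NE satisfies

$$\pi\in[\pi^{\rm lo},\pi^{\rm hi}],\qquad \pi>\lambda\Rightarrow\pi=\pi^{\rm hi},\qquad \pi<\lambda\Rightarrow\pi=\pi^{\rm lo}. \tag{2}$$

For $\lambda$ inside the interval, the item can store a bit by sitting at either end. It can also be in the mixed state $\pi=\lambda$. Controlling these mixed states is the main difficulty in Theorem 1.

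**Bimatrix games.** Let $A^1,A^2$ be integer $N\times N$ payoff matrices, extended by zeros in row 0 and column 0. For $1\le s,t\le N$, create an item $(s,t)$ of weight 1 with $v^p_{(s,t)}=0$ and

$$c^p_{(s,t)}=A^p_{s,t}-A^p_{s-1,t}-A^p_{s,t-1}+A^p_{s-1,t-1}. \tag{3}$$

If player 1 takes the first $s$ rows of items and player 2 the first $t$ columns, then player $p$ receives $A^p_{s,t}$.

To enforce such strategies, use capacity $3N^2$ and add $N$ heavy items of zero profit, the $s$-th of weight $3N^2-sN$. At most one heavy item fits. Give player 1 the bonus $N+1-s$ on $(s,t)$, and the bonus $2N^3-N\sum_{j\le s}(N+1-j)$ on the $s$-th heavy item. Her maximizers consist of the $s$-th heavy item and the first $s$ rows, for some $s$. Treat player 2 likewise with columns, and apply Lemma 1.

## 2 Literature review

Deciding whether an IPG has a pure or a mixed NE is $\Sigma_2^p$-hard [2, 3]. Dragotto and Scatamacchia [8] proved $\Sigma_2^p$-completeness for pure NE of the two-player knapsack game. For computing a mixed NE, [2, 3] derive PPAD-hardness of bounded IPGs from that of bimatrix games [5]. Their encoding lets every variable of one player interact with every variable of the other, so it does not apply to (1). We know of no published PPAD-hardness result for (1) with easy best responses.

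On the positive side, Korzhyk *et al.* [13] compute exact NE in polynomial time for security games with multiple attacker resources. These games have one cardinality constraint per player and item-by-item interactions of a special sign pattern. In optimization, fixing the number of item types makes even bin packing polynomial [12]. Theorem 1 shows that the analogous restriction does not suffice for exact equilibria.

We borrow several ideas. Holding probabilities fixed by a high-stakes zero-sum game, and outvoting faulty circuit evaluations by averaging, are standard since [6, 5]. Simulating a circuit by geometrically decreasing quadratic penalties appears in Fearnley *et al.* [11]. There each variable has its own neighbors, whereas our items communicate only through a constant number of sums. Theorem 2 uses a parity argument from Eisenbrand and Shmonin [9], and optimality certificates derived from Doignon's theorem [7], in the manner of Baes *et al.* [1].

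## 3 Computation of Nash equilibria

Section 3.1 shows that few weights can simulate certain systems of equations, which we call networks. Section 3.2 proves that networks of constant size are hard to solve. Section 3.3 treats approximation.

### 3.1 Ladder games and networks

A *ladder game* has payoffs as in (1). Its items are *markers* $1,\dots,r$ and a *pool*. Each player has her own *step* $h\ge1$, and the pool has at least $(2r+1)h$ items. A player chooses a *rung* $t\in\{0,\dots,r\}$, and takes markers $1,\dots,t$ and exactly $(2t+1)h$ pool items.

**Lemma 2** *Let $r=2^m-1$. After adding $mr$ items of zero profit, the ladder strategies of a player correspond bijectively to the maximizers of a bonus over a knapsack with at most $m+2$ distinct weights. The weights, the capacity and the bonus coefficients have absolute value at most $2^{O(m^2)}n$.*

*Proof.* Put $a_0=1$ and $a_j=2^{j-1}(a_0+\dots+a_{j-1})$ for $1\le j\le m$. Let $g^j\in\mathbb Z^{m+1}$ have $2^{j-1}$ in positions $0,\dots,j-1$, have $-1$ in position $j$, and vanish elsewhere. By their triangular form, the $g^j$ are a basis of the lattice $\{k\in\mathbb Z^{m+1}:a\cdot k=0\}$. They are orthogonal for the inner product $\sum_l a_lk_lk'_l$, since $g^{j'}$ is constant on the support of $g^j$ when $j'>j$.

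Let
$$k^*=(0,1,\dots,1),\qquad \kappa=k^*+\tfrac12\sum_jg^j,\qquad Q(k)=\sum_la_l(k_l-\kappa_l)^2.$$
By orthogonality, the integer minimizers of $Q$ subject to $a\cdot k=a\cdot k^*$ are the points $k^*+\sum_je_jg^j$ with $e\in\{0,1\}^m$. Their coordinates lie in $\{0,\dots,r\}$, and $k_0$ takes each of these values exactly once.

Let $M=(2r+2)h$. We construct the following knapsack.

- Pool items have weight 1.
- The markers form class 0 and have weight $M-2h$.
- For $1\le l\le m$, class $l$ consists of $r$ new items of weight $Ma_l$.
- The capacity is $M(a\cdot k^*)+h$.

A set with $k_l$ items of class $l$ and $s$ pool items is feasible exactly when
$$M(a\cdot k-a\cdot k^*)+s\le(2k_0+1)h.$$
This forces $a\cdot k\le a\cdot k^*$.

Fix the least integer $\Theta>Q(k^*)$, and give the $i$-th item of class $l$ the integer score $a_l(\Theta+2\kappa_l+1-2i)$. The total score is at most $\Theta\,(a\cdot k)-Q(k)+Q(0)$, with equality exactly when a prefix of each class is taken. The feasible sets of maximum score therefore take prefixes whose lengths form one of the $2^m$ minimizers above. For these sets, feasibility reads $s-2hk_0\le h$, and equality describes a ladder strategy. The required bonus is $(n+2rh+1)\cdot\text{score}+s-2hk_0$. □

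A *network* has real unknowns $u_1,\dots,u_g$ and two kinds of components, all with rational data.

- A *register* has any number of *cells*, each with its own interval $[\pi_i^{\rm lo},\pi_i^{\rm hi}]$. It also has *probes* $\theta_1,\dots,\theta_s$, each equal to an unknown plus a constant. One probe is its *signal* $\lambda$, and the value $\pi_i$ of every cell must satisfy (2). The *readings* of the register are $\sum_i\pi_i$ and the sums $\sum_i(\pi_i-\theta_k)^+$ for $1\le k\le s$.
- Each unknown has a *gate* $u_j=\phi_j(\ell_j)$. Here $\ell_j$ is an affine function of the unknowns and readings, and $\phi_j:\mathbb R\to\mathbb R$ is bounded, continuous and piecewise linear, with its finitely many pieces listed explicitly.

Cycles are allowed. We require that the order $\theta_1\ge\dots\ge\theta_s$ in each register follow from the ranges of the $\phi_j$ and the gates that use no readings. A *solution* assigns values to the unknowns and cells that satisfy all these conditions. The *size* of the network is $4g+\sum(s+1)$, with the sum taken over the registers. Cells and linear pieces do not count towards the size.

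**Lemma 3** *Fix $r$. From a network of size less than $r$, one can construct in polynomial time a ladder game with $r$ markers, such that every NE yields a solution of the network in polynomial time.*

*Proof.* Let $z_t$ and $z'_t$ be the probabilities that players 1 and 2 take marker $t$. Both vectors range over the simplex $Z=\{1\ge z_1\ge\dots\ge z_r\ge0\}$. Put
$$\bar z_t=1-\frac t{r+1},\qquad \xi_t=L_t(z'_t-\bar z_t),$$
with scales $L_t>0$ chosen below. For $t<r$, we will make player 2 take certain pool items exactly when she takes marker $t$. We call these items *tied to $t$*. Player 1's profit on such an item can be any affine function of $\xi_t$.

*(Modules).* A module consists of *active* pool items with *local profits* $\pi_i$, together with $s\ge0$ *thresholds*. It owns $s+1$ consecutive markers. We create the following modules.

- Each register gives a module whose thresholds are its probes. Each cell is an active item, with $\pi_i=\pi_i^{\rm lo}+(\pi_i^{\rm hi}-\pi_i^{\rm lo})(r+1)y_i$.
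- Each gate gives a *sum module* with no thresholds and $r$ active items. Their local profits are the terms of an affine function of $\xi_1,\dots,\xi_{r-1}$, specified below. Write $\xi$ for the variable of its marker.
- Each gate also gives a *function module* with constant thresholds $B$ and $-B$. Write $\phi_j(\xi)=\text{const}+\sum_l\gamma_l(\xi-b_l)^+$ with $\gamma_l\ne0$. Active item $l$ has local profit $\gamma_l(\xi-b_l)-B\operatorname{sign}\gamma_l$. We identify $u_j$ with the variable of the middle marker of this module.
- Every remaining marker, including marker $r$, belongs to its own empty module.

Let $h$ be one more than the total number of active items. Consider a module preceded by $q$ active items in the order of the markers, and sort its thresholds as $\theta_1\ge\dots\ge\theta_s$. For its $k$-th marker $t$, define

$$F_t=(h+q)\theta_{k-1}+(h-q)\theta_k+R_k-R_{k-1}. \tag{4}$$

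Here $R_k=\sum_i(\pi_i-\theta_k)^+$ for $1\le k\le s$, summed over the module, and by convention $\theta_0=\theta_{s+1}=R_0=0$ and $R_{s+1}=\sum_i\pi_i$.

At the middle marker of a function module, (4) is a constant plus $\sum_l[\pi_l]_{-B}^{B}$. If $2B\ge|\gamma_l(\xi-b_l)|$ for all $l$, this is a constant plus $\phi_j(\xi)$. We remove that constant from $F_t$, so that $F_t=\phi_j(\xi)$.

For a register whose probes are in the prescribed order, the equations $\xi_t=F_t$ can be solved successively for $R_1,\dots,R_{s+1}$. This expresses each reading as an affine function of the $\xi_t$. Substituting these expressions in $\ell_j$ defines the affine function of the sum module.

*(Scales).* Let $\varrho=1/(2r+2)$. We arrange that
$$|F_t|<\varrho L_t\quad\text{for all }t,\ \text{whenever all }|\xi_{t'}|\le L_{t'}\text{ and all }y_i\in[0,1]. \tag{5}$$
Choose $L_t$ first for the middle markers of the function modules, using the boundedness of the $\phi_j$. Continue with the registers and then the sum modules. Next choose $B$, and then the remaining $L_t$, with $L_r>(r+1)h$. Each choice depends only on earlier ones. Finally, let $\Theta$ exceed the absolute values of all possible local profits and thresholds. All these numbers have polynomial length.

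*(Player 1).* Her step is $h$. Subtract $2j\Theta$ from the local profits and thresholds of the $j$-th module. The shifted local profits are her profits on the active items. Insert the odd multiples of $\Theta$ that lie directly above, between and below the modules as further thresholds. This gives $r+1$ thresholds, which we sort as $\vartheta_0\ge\dots\ge\vartheta_r$. For each threshold, create $2h$ pool items whose profit is that threshold. *Padding* items added later have a constant profit below $\vartheta_r$.

Fewer than $(2t+1)h$ pool items have profit above $\vartheta_t$, and more than that many have profit at least $\vartheta_t$. So an optimal choice at rung $t$ contains all pool items above $\vartheta_t$ and none below. Its value is
$$V_t=h\vartheta_t+2h\sum_{t'<t}\vartheta_{t'}+\sum_{i\text{ active}}(\text{profit}_i-\vartheta_t)^+.$$
Comparing with (4), we see that $V_t-V_{t-1}=F_t+C_t$ for a known constant $C_t$. Give marker $t$ the profit $-\xi_t-C_t$. In a NE, the vector $z$ then maximizes $\sum_tz_t(F_t-\xi_t)$ over $Z$.

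*(Player 2).* Her step $h'$ is the number of pool items created so far. Group 0 contains the items whose profit for player 1 was specified as a constant, padded to size $h'$. For $0<t<r$, group $t$ contains the items to be tied to $t$, padded to size $2h'$. Items in a group $t<r$ have profit $r+1-t$ for player 2.

Group $r$ consists of the cells and $2h'$ padding items of profit 0. Suppose that the signal of cell $i$ is $\vartheta_t$ when the probes are in the prescribed order. Then cell $i$ has profit $x_i-(\bar z_t+\bar z_{t+1})/2$.

In a best response, player 2 takes exactly groups $0,\dots,t$ at a rung $t<r$. At rung $r$ she takes groups $0,\dots,r-1$, all cells of positive profit and no cell of negative profit. In particular, the tied items behave as promised.

Give marker $t$ the profit $L_t(z_t-\bar z_t)$, minus the total profit of group $t$ if $t<r$. Fix a NE, and let $P\in[0,h]$ be the sum of player 2's positive cell profits. Let $\tilde z$ be $\bar z$ with $P/L_r$ subtracted from the last coordinate. Then $\tilde z$ is interior to $Z$, and $z'$ maximizes $\sum_tz'_tL_t(z_t-\tilde z_t)$ over $Z$.

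*(Equilibria).* Put $\Delta=z-\tilde z$. Player 1 could deviate to $\tilde z$. Player 2 could deviate to $\bar z+\varrho\operatorname{sign}\Delta$, which lies in $Z$. Hence
$$\sum_t\Delta_tF_t\ \ge\ \sum_t\Delta_t\xi_t\ \ge\ \varrho\sum_tL_t|\Delta_t|.$$
By (5), $\Delta=0$. So $z$ is interior to $Z$, and therefore $\xi_t=F_t$ for every $t$.

It follows that each $u_j$ lies in the range of $\phi_j$ and that the gates without readings hold. Thus the probes are in the prescribed order, the expressions for the readings are correct, and all gates hold.

It remains to check (2). Since $F_r=0$, we have $z'_r=1/(r+1)$, so each cell lies in its interval. Let the signal of cell $i$ be $\vartheta_t$, and note that $t+1<r$. If $\pi_i>\lambda$, then $x_i\ge\bar z_t$. The cell then has positive profit for player 2, so $y_i=z'_r$ and $\pi_i=\pi_i^{\rm hi}$. If $\pi_i<\lambda$, then $x_i\le\bar z_{t+1}$, so $y_i=0$ and $\pi_i=\pi_i^{\rm lo}$. □

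### 3.2 Complexity of exact NE

We first show that four registers can evaluate a Boolean circuit of any size. Bits take the values $\pm1$, with $+1$ meaning true.

**Lemma 4** *Given a circuit with $\nu$ inputs and two outputs, one can construct in polynomial time positive numbers $A_1,\dots,A_\nu$ of sum less than $\frac12$, four registers with one probe each, and six gates. The gates also use an outside unknown $\tau$. Two of them define outputs $o_1,o_2\in[-1,1]$. In every solution with $\tau=\sum_{j\le\nu}A_ja_j$ for some $a\in\{\pm1\}^\nu$, the pair $(o_1,o_2)$ is the value of the circuit at $a$.*

*Proof.* Index the registers by $k=(k_1,k_2)\in\{\pm1\}^2$. We lay out the computation on levels $j=1,\dots,J$. Level $j$ has a pair of bits $(a_j,b_j)$. Put $e_{kj}=1$ if $k=(a_j,b_j)$, and $e_{kj}=-1$ otherwise. We need a layout with the following properties.

- For $j\le\nu$, the bit $a_j$ is the $j$-th input and $b_j=1$.
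- Each later $a_j$ is $\pm e_{++,j'}$ for some $j'<j$.
- Each later $b_j$ is a constant or $\pm e_{--,j'}$ for some $j'<j$.
- The outputs are $e_{+-,j_1}$ and $e_{-+,j_2}$ for some $j_1,j_2$.

To obtain it, write the circuit with conjunctions of two literals, and pass each input and each output through a conjunction with true. For a conjunction of literals $a$ and $b$, use the four levels $(k_1a,k_2b)$. On the level for $k$, the bit $e_k$ equals the conjunction. Its value is thus available in every register.

Put $A_j=(1000J)^{-j}$ and $\gamma=1/(400J)$. By the layout, there are numbers $\beta$ and $\eta_{kj}$, independent of the input, such that
$$\sum_jA_ja_j=\tau+\gamma\sum_j\eta_{++,j}\,e_{++,j},\qquad \sum_jA_jb_j=\beta+\gamma\sum_j\eta_{--,j}\,e_{--,j}. \tag{6}$$
They satisfy $|\eta_{kj}|\le\gamma^{-1}\sum_{j'>j}A_{j'}\le A_j/2$. In the other two registers, put $\eta_{+-,j_1}=A_{j_1}/2$ and $\eta_{-+,j_2}=A_{j_2}/2$, and let all other $\eta_{kj}$ vanish.

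Register $k$ has signal $\mu_k$, and its $j$-th cell has the interval $[\eta_{kj}-A_j,\eta_{kj}+A_j]$. The quantities
$$S_k=\sum_j(\pi_{kj}-\eta_{kj}),\qquad T_k=\sum_j\big(|\pi_{kj}-\mu_k|-A_j\big)$$
are affine in $\mu_k$ and the readings. Let $\chi_k=k_1k_2$ and $H=4I-\chi\chi^{\mathsf T}$. The gates are
$$\mu_k=\Big[(HS)_k+2\sum_jA_j-2k_1(\tau+\gamma T_{++})-2k_2(\beta+\gamma T_{--})\Big]_{-1}^{1},$$
together with $o_1=[2T_{+-}/A_{j_1}]_{-1}^1$ and $o_2=[2T_{-+}/A_{j_2}]_{-1}^1$.

The intended state has $\mu=0$ and $\pi^*_{kj}=\eta_{kj}+A_je_{kj}$. In it, $S_k^*=\sum_jA_je_{kj}$ and $T_k^*=\sum_j\eta_{kj}e_{kj}$, so the outputs are correct. We claim that no other state is possible.

We have $e_{kj}=\frac12(-1+k_1a_j+k_2b_j+\chi_ka_jb_j)$. The matrix $H$ annihilates $\chi$ and multiplies the other three terms by 4. Together with (6), this turns the gates into
$$\mu_k=\Big[\big(H(S-S^*)\big)_k-2\gamma k_1(T_{++}-T^*_{++})-2\gamma k_2(T_{--}-T^*_{--})\Big]_{-1}^1. \tag{7}$$

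Suppose that $i$ is the first level at which $\Delta=(\pi_{ki}-\pi^*_{ki})_k$ is nonzero. Then $|S_k-S_k^*|\le3A_i$ and $|T_k-T_k^*|\le3A_i+J\|\mu\|_\infty$. Each row of $H$ has absolute sum 6, so (7) gives
$$\|\mu\|_\infty\le18A_i+4\gamma\big(3A_i+J\|\mu\|_\infty\big).$$
Hence $\|\mu\|_\infty\le19A_i<1$, and no truncation occurs in (7). Separating level $i$ from the later levels, we obtain
$$\|\mu-H\Delta\|_\infty\le\frac{18A_i}{1000J}+4\gamma(3+19J)A_i<\frac{A_i}2. \tag{8}$$

A cell can leave its intended endpoint only inwards, so $\Delta_ke_{ki}\le0$. The four signs $\chi_ke_{ki}$ have product $-1$ and are therefore not all equal. Thus at most three of the numbers $\chi_k\Delta_k$ are positive, and at most three are negative. By the Cauchy–Schwarz inequality, $(\chi\cdot\Delta)^2\le3\|\Delta\|_2^2$, which gives $\Delta^{\mathsf T}H\Delta\ge\|\Delta\|_2^2$. With (8),
$$\Delta\cdot\mu>\|\Delta\|_2^2-\tfrac12A_i\|\Delta\|_1 .$$
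On the other hand, (2) implies $\Delta_k\mu_k\le\Delta_k\pi_{ki}$, and
$$\Delta_k\pi_{ki}=\Delta_k^2+\Delta_k\pi^*_{ki}\le\Delta_k^2-\tfrac12A_i|\Delta_k|.$$
Summing over $k$ gives a contradiction.

So all cells have their intended values. Now (7) gives $\|\mu\|_\infty\le4\gamma J\|\mu\|_\infty$, and hence $\mu=0$. □

**Theorem 1** *Computing a NE of a two-player knapsack game with at most ten distinct weights per player, and with profits in binary, is PPAD-complete. This holds even if all weights and capacities are $O(n)$.*

*Proof. (Membership).* The feasible sets of a player are the source–sink paths of the dynamic programming graph whose nodes are pairs (item, weight used). This graph has polynomial size when $d$ is fixed, and also when the weights are in unary. Mixed strategies become unit flows, with arc profits affine in the opponent's flow.

Consider the map that adds the arc profits to a pair of flows and projects the result onto the product of the two flow polytopes. It is computable in polynomial time and has a Lipschitz constant of polynomial length. For such maps, finding a point displaced by at most $\delta$, with $\delta$ in binary, is in PPAD [10]. By the optimality condition of the projection, this gives an $\varepsilon$-NE for any $\varepsilon>0$ given in binary.

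To make it exact, consider the polyhedron of flows $f$, node potentials $\psi$, and slacks $s_e=\psi_{\text{tail}(e)}-\psi_{\text{head}(e)}-\text{profit}_e\ge0$. Longest-path potentials extend the $\varepsilon$-NE to a point with $\sum_ef_es_e\le2\varepsilon$. For each arc, select whichever of the variables $f_e,s_e$ is smaller at this point, and minimize the sum of the selected variables over the polyhedron. The optimum is at most $\sqrt{2\varepsilon}$ times the number of arcs, and its length is polynomial in the size of the game. It is therefore zero for a suitable $\varepsilon$ of polynomial length. Complementary slackness and path decomposition then give a NE.

*(Hardness).* Chen and Deng [4] proved the following problem PPAD-complete.

> **2D-Brouwer**
>
> INSTANCE A circuit that colors the grid $\{0,\dots,G\}^2$ with $(0,1)$, $(1,0)$ and $(-1,-1)$. The bottom side has color $(0,1)$, the rest of the left side has color $(1,0)$, and the rest of the boundary has color $(-1,-1)$.
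>
> TASK Find a unit square whose corners show all three colors.

Let $D:[0,G]^2\to\mathbb R^2$ interpolate the colors bilinearly. It is 4-Lipschitz in the maximum norm, and $\|D\|_\infty\ge\frac13$ on every square that misses a color.

Let $b$ be the least integer for which the uniform grid with $3^b$ points per side of $[0,G]^2$ has spacing at most $\frac1{16}$. For $l=1,2$, label each point of this finer grid by the sign of $D_l$. A zero counts as $-1$ if coordinate $l$ is maximal, and as $+1$ otherwise. Label $l$ is then $+1$ where coordinate $l$ is minimal and $-1$ where it is maximal.

We name the $3^b$ values of a coordinate by the reflected ternary Gray code
$$\Gamma_b=\big(0\,\Gamma_{b-1},\ \ 1\,\Gamma_{b-1}^{\rm reversed},\ \ 2\,\Gamma_{b-1}\big),$$
with digits numbered from the right. It starts at $0\cdots0$ and ends at $2\cdots2$. For any prefix $p$, each of the following pairs of words is consecutive:
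$$\{p\,0\,2\cdots2,\ \ p\,1\,2\cdots2\},\qquad \{p\,1\,0\cdots0,\ \ p\,2\,0\cdots0\}. \tag{9}$$

The position of a word is computable in polynomial time. So a circuit of polynomial size computes the two labels from $4b$ input bits, which say for each digit of the two words whether it is 0 and whether it is 2. Apply Lemma 4 to this circuit. Let $A^0_{li}$ and $A^2_{li}$ be the numbers attached to the two inputs for digit $i$ of word $l$.

Put $E=10b+10$. We construct the following network, in which $l\in\{1,2\}$ and $k\in\{1,\dots,5\}$.

- *Position registers.* Register $l$ has signal $\lambda_l$ and cells $i=1,\dots,b$ with intervals $[-10i-A^0_{li},\,10i+A^2_{li}]$.
- *Rounding gates.* For $\lambda_l=j+s\in[-E,E]$ with $j$ an integer and $s\in[0,1]$, let $\rho_{lk}=j+[5s-k+1]_0^1$. Extend this function by constants outside $[-E,E]$. The probes of register $l$ are
$$\rho_{l1}+1\ge\dots\ge\rho_{l5}+1\ge\lambda_l\ge\rho_{l1}-1\ge\dots\ge\rho_{l5}-1.$$
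- *Input gates.* Let
$$Y_k=\sum_{l,i}\big((\pi_{li}-\rho_{lk}-1)^++(\rho_{lk}-1-\pi_{li})^+\big).$$
This is affine in the unknowns and readings, and lies in $[0,40b(b+1)]$. On that interval, let $\tau_k=2\operatorname{dist}(Y_k,\mathbb Z)-\sum_{l,i}(A^0_{li}+A^2_{li})$, and extend by constants.
- *Evaluators.* Copy $k$ of Lemma 4 has input $\tau_k$ and outputs $o_{1k},o_{2k}$.
- *Feedback gates.* Let $\lambda_l=\big[\lambda_l-\sum_ko_{lk}\big]_{-E}^{E}$.

The order of the probes follows from $|\lambda_l|\le E$ and the rounding gates. There are $10+5+30+2=47$ gates, two registers with 11 probes and twenty registers with one. The size is $188+24+40=252<2^8-1$. Lemmas 3, 2 and 1 therefore give a knapsack game with at most ten weights per player, and with weights and capacities $O(n)$, whose NE yield solutions of the network.

We claim that every such solution solves the 2D-Brouwer instance. Call $k$ *good* if $\rho_{1k}$ and $\rho_{2k}$ are integers. For each $l$, at most one $\rho_{lk}$ is fractional, so at least three indices are good.

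For good $k$, give cell $(l,i)$ the digit 2 if $\pi_{li}>\rho_{lk}+1$, the digit 0 if $\pi_{li}<\rho_{lk}-1$, and the digit 1 otherwise. These digits name a point $P_k$ of the finer grid. By (2), cells with digit 2 are at their upper ends and cells with digit 0 are at their lower ends. Hence $Y_k$ is an integer plus the sum of the numbers $A$ attached to the true input bits, and that sum is below $\frac12$. So $\tau_k$ is a valid input for Lemma 4, and $(o_{1k},o_{2k})$ are the labels of $P_k$.

Next we show that the good points are pairwise within one grid step in each coordinate. Suppose that two good indices give different digits to cell $(l,i)$. The digits cannot be 0 and 2, since $\pi_{li}$ would lie on both sides of $\lambda_l$. So one digit is 1, and the cell sits at an endpoint within distance 2 of $\lambda_l$. At most one endpoint of the register is that close to $\lambda_l$, so the two words differ only at $i$.

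If it is an upper endpoint, the two digits are 1 and 2. Every cell $i'<i$ then has its interval below $\lambda_l$, so it sits at its lower end and has digit 0. If it is a lower endpoint, the two digits are 0 and 1, and every cell $i'<i$ has digit 2. In both cases the words are consecutive by (9).

Finally, suppose that $\lambda_l=E$. Then word $l$ is $0\cdots0$ for every good $k$, so $\sum_ko_{lk}\ge3-2>0$. This contradicts the feedback gate. The case $\lambda_l=-E$ is symmetric. Hence $\sum_ko_{lk}=0$, and label $l$ takes both values on the good points. At any good point we thus have $|D_l|\le\frac4{16}<\frac13$ for both $l$. A unit square of the original grid containing this point shows all three colors. □

### 3.3 Conditions for efficient approximation

The reduction above relies on exponentially small differences between profits. The next theorem shows that such precision is needed for hardness when $d$ is fixed.

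**Theorem 2** *For $0<\varepsilon\le1$, an $\varepsilon$-NE of a two-player knapsack game with at most $d$ distinct weights per player can be computed in time $(2nU/\varepsilon)^{2^{O(d)}}$ times a polynomial in the input size.*

*Proof.* Divide the payoffs by $U$, so that all profits lie in $[-1,1]$. Put $\varepsilon'=\varepsilon/U$ and $N=2^d$. We describe player 1; player 2 is treated in the same way. Let $K$ be her set of feasible count vectors. It is the set of integer points of a polytope, and $|K|\le(n+1)^d$.

*(Few count vectors).* Among the mixed strategies with marginals $x$, take one that minimizes the expected squared norm of the count vector. Suppose that two strategies in its support have different count vectors that agree modulo 2. Keep their common items in both, and split their symmetric difference evenly within each class. This gives two feasible strategies with the same sum, both having the average count vector. Shifting probability to them lowers the expectation, a contradiction.

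So at most $N$ count vectors occur. We can therefore write $x=\sum_{j\le N}p_jx^j$, where $p$ is a probability vector and each $x^j\in[0,1]^n$ has its vector of class sums in $K$.

Conversely, suppose that $p\ge0$, $\sum_jp_j\le1$, and the rounded-up class sums of each $x^j$ lie in $K$. Then a mixed strategy with marginals $\sum_jp_jx^j$ can be computed efficiently, because integer upper bounds on the class sums define an integral subpolytope of $[0,1]^n$ containing 0.

*(Short certificates).* Let $\pi_i$ be the profits, and let $l(i)$ be the class of item $i$. For $\theta\in[-1,1]^d$, put $R(\theta)=\sum_i(\pi_i-\theta_{l(i)})^+$. A strategy with count vector $k$ earns at most $\theta\cdot k+R(\theta)$. So for any $\theta^1,\dots,\theta^N$, the best-response value satisfies
$$\mathrm{OPT}\le\max_{k\in K}\ \min_{j\le N}\ \big(\theta^j\cdot k+R(\theta^j)\big). \tag{10}$$

Equality holds for a suitable choice. For $k\in K$, let $\theta(k)_l$ be the $k_l$-th largest profit in class $l$, or 1 if $k_l=0$. Then $\theta(k)\cdot k+R(\theta(k))$ is the best payoff with count vector $k$. Hence the convex sets
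$$\{\zeta\in\operatorname{conv}K:\ \theta(k)\cdot\zeta+R(\theta(k))>\mathrm{OPT}\},\qquad k\in K,$$
have no common integer point. Doignon's theorem [7] states that a finite family of convex sets in $\mathbb R^d$ with no common integer point has a subfamily of at most $2^d$ sets with none. The vectors $\theta(k)$ of this subfamily give equality in (10).

*(Algorithm).* Let $\delta=1/\lceil7n(N+1)/\varepsilon'\rceil$. For both players, enumerate all $p$ and $\theta^1,\dots,\theta^N$ whose entries are multiples of $\delta$, with $\sum_jp_j\le1$. For each choice, run a dynamic program over the items. At item $i$, it chooses all $x_i^j$ and $y_i^j$ among the multiples of $\delta$ in $[0,1]$. This determines both marginals and both profits of the item. For each player, the state records:

- the class sums of her $N$ vectors;
- the sums $R(\theta^j)$, with each term rounded up to a multiple of $\delta$;
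- her payoff, with each term rounded down to a multiple of $\delta$.

Accept a final state if, for both players, the rounded-up class sums are feasible and the recorded bound (10) exceeds the recorded payoff by at most $\varepsilon'$. Every accepted state gives an $\varepsilon'$-NE.

To see that some state is accepted, take an exact NE with the decompositions and tight certificates found above, and round all $p_j,x_i^j,y_i^j,\theta^j$ down. Marginals and profits move by at most $\eta=(N+1)\delta$. The recorded bound rises by at most $n\eta+3n\delta$, and the recorded payoff falls by at most $2n\eta+n\delta$. The total is at most $7n\eta\le\varepsilon'$.

The number of choices, states and transitions is $(n/\delta)^{O(dN)}$, which gives the stated time. □

**Theorem 3** *For two-player knapsack games, the following hold.*

*(i) With $d$ unrestricted, computing a NE is PPAD-complete even if all numbers are in unary. Computing a $\frac12$-NE is already PPAD-hard.*

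*(ii) Suppose that a $\frac12$-NE can be computed in time $(2nU)^{f(d)}$ times a polynomial in the input size, with $f(d)=2^{o(d)}$. Then every problem in PPAD can be solved in time $2^{L^{o(1)}}$ on inputs of length $L$.*

*Proof.* Computing a $1/N$-NE of an $N\times N$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [5]. Multiply the payoffs by $4N$ and round them down. A 3-NE of the resulting integer game is a $1/N$-NE of the original one.

For (i), use the second example of Section 1.2, in which all numbers are $N^{O(1)}$. Membership was shown in the proof of Theorem 1.

For (ii), duplicate strategies so that $N=2^m$. Build a ladder game with $r=N-1$, with step $h=N$ for both players, and with a pool of $(2r+1)h$ items. The pool contains the items (3), and all other items have zero profit.

Each player partitions the pool into groups $0,\dots,r$ of sizes $h,2h,\dots,2h$. Item $(s,t)$ lies in group $s-1$ for player 1 and in group $t-1$ for player 2. Give the bonus $-j$ to each item of group $j$, and the bonus $2hj$ to marker $j$. The maximizers are the strategies that take exactly groups $0,\dots,j$ at some rung $j$. On them, the payoffs are those of the bimatrix game.

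Apply Lemma 1, then Lemma 2, then Lemma 1 again. The resulting knapsack game has $n=O(N^2)$, $d\le m+2$ and $U=N^{O(\log N)}$, and a $\frac12$-NE of it yields a 2-NE of the bimatrix game. The assumed algorithm would find one in time $2^{O(\log^2N)\,N^{o(1)}}=2^{N^{o(1)}}$. □

## 4 Conclusions and further directions

The equilibria guaranteed by [2] can be PPAD-hard to find with two players, one constraint each and ten distinct weights per player. For fixed $d$, this hardness comes from numerical precision, since Theorem 2 approximates equilibria efficiently. The degree of its running time is exponential in $d$, and Theorem 3 gives evidence that it must be.

We did not optimize the constant ten, and we do not settle the exact problem for $d\le9$. The case $d=1$ with interaction coefficients of arbitrary signs is a natural next step. Our weights also grow linearly with $n$, so the case of weights bounded by a constant is not covered.

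## References

[1] M. Baes, T. Oertel, and R. Weismantel. Duality for mixed-integer convex minimization. *Mathematical Programming*, 158:547–564, 2016.

[2] M. Carvalho, A. Lodi, and J. P. Pedroso. Existence of Nash equilibria on integer programming games. Report CERC_DATA-SCIENCE_2017_003, Polytechnique Montréal, 2017.

[3] M. Carvalho, A. Lodi, and J. P. Pedroso. Computing Nash equilibria for integer programming games. arXiv:2012.07082, 2020.

[4] X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410(44):4448–4456, 2009.

[5] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[6] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1):195–259, 2009.

[7] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

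[8] G. Dragotto and R. Scatamacchia. The ZERO Regrets algorithm: Optimizing over pure Nash equilibria via integer programming. *INFORMS Journal on Computing*, 35(5):1143–1160, 2023.

[9] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

[10] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*, 2024.

[12] M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6), 2020.

[13] D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. In *Proceedings of IJCAI*, 2011.
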